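# Evaluating a clustering with fewer labels than clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a clustering algorithm from data requires scoring each candidate against a ground truth that only an expert can reveal, one costly label at a time. The usual score, *accuracy*, is computed after matching the $k$ clusters to the $k$ true classes in the best possible way. Existing guarantees spend at least $k$ labels on it. We ask whether fewer labels can do, and show that for every fixed small additive error $\epsilon$, the optimal number is $\Theta(k/\log k)$. Our estimator labels uniformly random points, runs in polynomial time, and assumes nothing about the clustering or the ground truth. We also show that the hidden constant is not polynomial in $1/\epsilon$: it is at least $\exp(\Omega(\log^2(1/\epsilon)))$, even for adaptive queries. This separates accuracy from support size and the other classical quantities with sample complexity $\Theta(k/\log k)$.

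## 1 Introduction

Data-driven algorithm selection compares heuristics by their performance on training instances [2]. In clustering, performance is commonly measured against a ground truth $\mathcal G=(G_1,\dots,G_k)$. The *accuracy* of a clustering $\mathcal C=(C_1,\dots,C_k)$ of $n$ points is [3]

$$\mathrm{acc}(\mathcal C,\mathcal G)=\frac1n\max_{\sigma\in\Sigma_k}\sum_{j\in[k]}|C_{\sigma(j)}\cap G_j|.\tag{1}$$

Chatziafratis, Karmarkar, Li and Vitercik [1] introduced *size generalization* to reduce the cost of this comparison. They predict an algorithm's accuracy from a subsample, and they count the queries made to an oracle that returns a point's true class. For center-based algorithms they use $O(k/\epsilon^2)$ such queries, and the same term appears in their bound for single linkage.

This budget supplies many labels per cluster, and scoring the subsample directly cannot work with $o(k)$ labels. If all the intersections $C_i\cap G_j$ have equal size, the accuracy is $1/k$, yet the accuracy on $o(k)$ random points is $1-o(1)$. However, algorithm selection needs only the value of the maximum in (1), and has no use for the permutation that attains it.

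**Question 1 (Label complexity of accuracy).** *How many labels are needed to estimate $\mathrm{acc}(\mathcal C,\mathcal G)$? Can it be done when almost every cluster receives no label at all?*

**Motivation from applications.** Heuristics for evaluating clusterings on a labeling budget have been studied empirically [4]. The dependence on $k$ matters in tasks such as re-identification, where every individual forms a class [5].

### 1.1 Our contributions

Let $Q(k,\epsilon)$ be the least worst-case number of queries with which an adaptive randomized algorithm achieves the following goal.

**Goal 1 (Accuracy estimation).** *Given any $\mathcal C$ and query access to any $\mathcal G$, output $\mathrm{acc}(\mathcal C,\mathcal G)\pm\epsilon$ with probability at least $0.9$.*

We prove that for every sufficiently small $\epsilon$ and all $k\ge k_0(\epsilon)$,

$$e^{\Omega(\log^2(1/\epsilon))}\,\frac{k}{\log k}\ \le\ Q(k,\epsilon)\ \le\ e^{O(\epsilon^{-4})}\,\frac{k}{\log k}.$$

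**Upper bound.** Accuracy is the value of a maximum-weight matching in the table of intersection sizes. In Section 2, we approximate this value by a combination of weighted tree counts, and estimate each count without bias. When clusters and classes are balanced, the number of labels drops further, to $k^{1-\gamma}$ for a constant $\gamma>0$.

**Lower bound.** In Section 3, we construct two distributions over induced subgraphs of a bipartite graph of degree $\mathrm{poly}(K)$. Their expected matching numbers differ by a $1/\mathrm{poly}(K)$ fraction of the vertices, yet they agree exactly on every set of $K^{\Omega(\log K)}$ vertices. We then hide these vertices inside a ground truth.

*Comparison to estimating the unseen.* If the clusters have equal size and each lies within one class, then $k\cdot\mathrm{acc}$ is the number of distinct classes. This special case has sample complexity $\Theta(\log(1/\epsilon)\,k/\log k)$ for small fixed $\epsilon$ [8], so the order $k/\log k$ of our lower bound was already available. Support size [6, 7] and all Lipschitz additive properties of a distribution on $k$ symbols [9] can likewise be estimated from $\mathrm{poly}(1/\epsilon)\,k/\log k$ samples. Those estimators treat each symbol separately, whereas the matching in (1) couples all $k^2$ cells. Our results show that the saving of $\log k$ survives this coupling, but the polynomial dependence on $\epsilon$ does not.

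### 1.2 Additional related work

In graphs of degree $\Delta$, the matching number can be estimated by local exploration [11]. Cohen and Roghani [12] use $\Delta^{O(1/\epsilon)}$ queries on bipartite graphs, matching a lower bound for local computation algorithms [13]. Such exploration is unavailable here, because one cannot ask for a point of a given class. Subgraph counts have replaced exploration in random-order streams [14, 15], and our balanced case is in the spirit of [14]. Kapralov et al. [16] study constant-factor estimation of the unweighted matching number from random edges. They use as many samples as there are edges, and prove a nearly matching lower bound using graphs with identical local structure. Our lower bound needs exact agreement up to an order that is superpolynomial in the degree.

We borrow several tools. Polynomial approximation with a heavy/light split, and moment matching, are standard in property estimation [6, 7, 10]. Solving games by multiplicative updates follows [17]. Our phase gadget is inspired by the Ruzsa–Szemerédi graphs of [18], and we compose indistinguishable distributions as in the literature on approximate degree [19, 20]. The interpolation nodes in Lemma 10 adapt those of Špalek [21].

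### 1.3 General notation

We write $\Sigma_k$ for the permutations of $[k]$ and allow clusterings to have empty parts. A *table* is a nonnegative $k\times k$ matrix $w$, viewed as a weighted bipartite graph between rows and columns. The *mass* of a vertex is $d_v=\sum_{e\ni v}w_e$, and $\nu(\cdot)$ is the maximum weight of a matching. For $w_{ij}=k|C_i\cap G_j|/n$, the total weight is $k$ and $\mathrm{acc}(\mathcal C,\mathcal G)=\nu(w)/k$.

A *sample of rate $p$* consists of $\mathrm{Poi}(pk)$ uniformly random points, drawn with replacement and labeled. Its cell counts are independent $\mathrm{Poi}(pw_e)$ variables.

## 2 Estimating accuracy from a labeled subsample

Section 2.1 treats tables in which every mass is small, and Section 2.2 removes this restriction. Full proofs appear in the appendix.

### 2.1 Small clusters and classes

A table is *$B$-light* if its total weight is at most $k$ and every mass is at most $B$.

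**Definition 1.** A *pattern* $\tau$ is a tree with at least one edge, in which edges may be repeated and the two sides are designated rows and columns. For a table $a$, let
$$\hom(\tau,a)=\sum_\varphi\prod_{f\in E(\tau)}a_{\varphi(f)},$$
where $\varphi$ ranges over all maps sending row vertices to rows and column vertices to columns. A polynomial $F(w)=\sum_\tau c_\tau\hom(\tau,w/B)$ has *complexity* at most $D$ if each pattern has at most $D$ edges, counted with repetition, and $\sum_\tau|c_\tau|\le e^D$.

Algorithm 1 approximates $\nu$ by such a polynomial. Its step sizes come from a rough reciprocal. With $\mathsf T_\ell$ the Chebyshev polynomial of degree $\ell=\lceil\sqrt{2B}\rceil$, let
$$R(s)=\frac{3}{4(1+s)}\left(1-\frac{\mathsf T_\ell(1-s/B)}{\mathsf T_\ell(1+1/B)}\right).$$

> **Algorithm 1:** $\mathsf{PolyMatch}(w,\epsilon,B)$
>
> Set $\rho_e=R(d_u+d_v)/\epsilon$ and $z_e=1/2$ for each cell $e=uv$. Set $y_v=1/2$ for each vertex $v$.
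>
> For $t=1,\dots,T=\lceil\epsilon^{-4}\rceil$:
> 1. Set $x_e=\rho_ew_ez_e$, $\ g_e=\rho_e(w_e-d_uy_u-d_vy_v)$, and $g_v=\sum_{e\ni v}x_e-1$.
> 2. Set $\Phi_t=\sum_ew_ex_e-\sum_vd_vy_vg_v$.
> 3. Update $z_e\leftarrow z_e+\epsilon^3z_e(1-z_e)g_e$ and $y_v\leftarrow y_v+\epsilon^3y_v(1-y_v)g_v$.
>
> Return $F(w)=\frac1T\sum_t\Phi_t$.

**Lemma 2.** *For $\epsilon\in(0,1/2]$ there is $A=\exp(O(\epsilon^{-4}))$ such that for every $B\ge1$, the polynomial $F$ has complexity at most $A\sqrt B$, and $|F(w)-\nu(w)|\le8\epsilon k$ for every $B$-light table $w$.*

*Proof sketch.* One player proposes a fractional matching $x$, and the other penalizes overloaded vertices. Rescaling by $\rho$ bounds all gradients by $1/\epsilon$, so the number of rounds does not depend on $B$. Each round roughly triples the complexity. ∎

**Lemma 3.** *Let $F$ have complexity at most $D\in\mathbb N$, let $w$ be $B$-light, and let $\lambda>0$. From $D$ independent samples of rate $\lambda/B$, one can compute an unbiased estimate of $F(w)$ with standard deviation at most $e^D(1+1/\lambda)^{D/2}\sqrt k$.*

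*Proof sketch.* We use a different sample for each edge of a pattern. The variance is then a sum of counts of connected graphs, each of which is at most $k$. ∎

Taking $D=\lceil A\sqrt B\rceil$ and $\lambda=k^{-1/(2D)}$ makes the standard deviation at most $e^{2D}k^{3/4}$. Chebyshev's inequality then gives the following, after rescaling $\epsilon$.

**Corollary 4.** *Fix $\epsilon$ and $B$. If every cluster and class has at most $Bn/k$ points, then Goal 1 is achievable with $O_{\epsilon,B}(k^{1-\gamma})$ labels, for some $\gamma=\gamma(\epsilon,B)>0$.*

### 2.2 Arbitrary clusterings

**Theorem 5.** *For $k\ge2$ and $\epsilon\in(0,1/2]$, Goal 1 is achievable by labeling $\exp(O(\epsilon^{-4}))\,k/\log k$ uniformly random points. The estimator uses only the cluster and class of each sampled point, and runs in time polynomial in $k$ and $1/\epsilon$.*

*Proof sketch.* Lemma 3 tolerates $D\approx\log k$, which allows $B\approx(\log k/A)^2$ and costs $Dk/B\approx A^2k/\log k$ labels. Vertices of larger mass receive enough labels to be estimated directly. Averaging over several thresholds makes the cells between heavy and light vertices negligible. ∎

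The sample does not depend on $\mathcal C$. Taking medians over $O(\log(h/\delta))$ repetitions therefore scores $h$ candidate clusterings at once, with failure probability $\delta$. In particular, Theorem 5 can replace the labeling step in the center-based guarantees of [1].

## 3 Lower bounds

Section 3.1 constructs hard matching instances, and Section 3.2 turns them into ground truths.

### 3.1 Indistinguishable matching instances

Two distributions on $\{0,1\}^I$ are *$L$-wise indistinguishable* if they have the same marginal on every set of at most $L$ coordinates.

**Definition 6.** A *gadget* is a bipartite graph $\Gamma$ with disjoint sets $I$ (inputs) and $O$ (outputs) of right vertices. For $x\in\{0,1\}^I$, let $\Gamma_x$ be obtained by deleting each input $v$ with $x_v=0$. Put
$$\mu(x)=\nu(\Gamma_x)-\nu(\Gamma_x-O),\qquad \delta_1(x)=\frac{\mu(x)}{|O|},\qquad\delta_0(x)=1-\frac{\mu(x)}{|O|}.$$

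If $\delta_1$ is small, the gadget can spare its outputs, so they act as present vertices for any graph attached to them. If $\delta_0$ is small, the gadget needs its outputs, and they act as deleted vertices.

**Lemma 7.** *For every large integer $K$, there is a gadget with $|O|=|I|/256$ whose maximum degree, $|V(\Gamma)|/|I|$ and $\log|I|$ are all $K^{O(1)}$. It admits $K$-wise indistinguishable distributions $\pi_0,\pi_1$ with $\mathbb E_{\pi_b}[\delta_b]\le1/K$ for $b=0,1$.*

*Proof sketch.* Sources and sinks sit on a hypercube, near the peaks and troughs of a hidden wave. Flow may travel $T$ steps. Under $\pi_1$, some directions are steep enough to carry peaks to troughs, and under $\pi_0$, none is. The slopes have the same low-order Fourier coefficients in both cases. ∎

The ratio $|O|/|I|$ does not depend on $K$. Each composition of the gadget with itself thus multiplies the order of indistinguishability by $K$ at a constant cost.

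**Theorem 8.** *For every large integer $K$, there is a bipartite graph $H$ with a set of $N$ inputs on its right side, whose maximum degree, $|V(H)|/N$ and $\log N$ are all $K^{O(1)}$. It admits $L$-wise indistinguishable distributions $\Pi_0,\Pi_1$, where $L=K^{\lfloor(\log_2K)/10\rfloor}$, such that*
$$\big|\mathbb E_{\Pi_0}[\nu(H_x)]-\mathbb E_{\Pi_1}[\nu(H_x)]\big|\ge\frac N{4K}.$$

In particular, every polynomial in $x$ that approximates $\nu(H_x)$ within $N/(10K)$ has degree $K^{\Omega(\log K)}$.

### 3.2 From matchings to ground-truth queries

**Theorem 9.** *There are constants $c,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $k\ge e^{1/\epsilon}$,*
$$Q(k,\epsilon)\ge\min\Big\{\epsilon k,\ e^{c\log^2(1/\epsilon)}\frac k{\log k}\Big\}.$$

*Proof sketch.* We encode many copies of $H$ in the table. An input class is effectively deleted when an additional cluster competes for it. Moment matching ensures that the labels reveal whether this happens only with exponentially small probability. An algorithm learns nothing until more than $L$ inputs of a single copy are revealed. ∎

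The clustering in this proof is fixed and has equal parts. If we place its clusters at $k$ distinct locations, then $k$-means++, Gonzalez's heuristic and single linkage all return it, so the bound applies to each of them. The theorem also limits the range of useful errors. Already at $\epsilon=\exp(-C\sqrt{\log\log k})$, for a large constant $C$, one needs $k/(\log k)^{o(1)}$ labels.

## 4 Conclusion

For every fixed small error, estimating clustering accuracy takes $\Theta(k/\log k)$ labels, with a constant that is superpolynomial in $1/\epsilon$. The constants in our estimator are far too large for practice, and Theorem 9 shows that some of this cost is unavoidable. We have not determined the exact dependence on $\epsilon$. It would be interesting to know whether it is quasi-polynomial or exponential.

## Appendix A: Omitted proofs

### A.1 Omitted proofs from Section 2.1

**Proof of Lemma 2.** The bracket in the definition of $R$ vanishes at $s=-1$, so $R$ is a polynomial of degree less than $\ell$. For $s\in[0,2B]$ we have $|\mathsf T_\ell(1-s/B)|\le1$, while $\mathsf T_\ell(1+1/B)\ge1+\ell^2/B\ge3$. Hence $1/2\le(1+s)R(s)\le1$ on this interval, and

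$$\frac1{2\epsilon}\le\rho_e(1+d_u+d_v)\le\frac1\epsilon.\tag{2}$$

*The game.* For $z$ and $y$ with entries in $[0,1]$, define $x$ and $g$ as in Algorithm 1. By (2), $|g_e|,|g_v|\le1/\epsilon$. Let
$$\Phi(z,y)=\sum_ew_ex_e-\sum_vd_vy_vg_v=\sum_ew_ez_eg_e+\sum_vd_vy_v.$$
This function is affine in each argument, and
$$\Phi^*:=\max_z\min_y\Phi(z,y)=\max_z\Big(\sum_ew_ex_e-\sum_vd_v\max\{g_v,0\}\Big).$$

We claim that $\nu(w)-6\epsilon k\le\Phi^*\le\nu(w)$. Given $z$, visit the vertices in turn, and reduce $x$ around each $v$ until $\sum_{e\ni v}x_e\le1$. This removes at most $\max\{g_v,0\}$ units at $v$, each of weight at most $d_v$. What remains is a fractional matching in a bipartite graph, so its weight is at most $\nu(w)$. This proves the upper bound.

For the lower bound, take an optimal matching. Choose $z$ so that $x_e=1$ on its edges with $\rho_ew_e\ge1$, and $x_e=0$ elsewhere. By (2), each omitted matching edge has $w_e\le2\epsilon(1+d_u+d_v)$. Their total weight is at most $2\epsilon(k+2k)$.

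*The updates.* Consider one coordinate, with values $z^t$ and gradients $g^t$, and put $\eta=\epsilon^3$. Then
$$z^{t+1}=z^t\big(1+\eta(1-z^t)g^t\big),\qquad1-z^{t+1}=(1-z^t)(1-\eta z^tg^t).$$
Since $\eta|g^t|\le1/4$, all coordinates stay in $(0,1)$. Take logarithms, use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and telescope. For $z^*\in\{0,1\}$, and hence for all $z^*\in[0,1]$,
$$\frac1T\sum_t(z^*-z^t)g^t\le\frac{\log2}{\eta T}+\frac\eta{\epsilon^2}\le2\epsilon.$$
The same holds for the coordinates of $y$. Sum these inequalities with weights $w_e$ and $d_v$, respectively. With $\bar z,\bar y$ denoting the average iterates, we obtain
$$\Phi^*-2\epsilon k\le\max_z\Phi(z,\bar y)-2\epsilon k\le F(w)\le\min_y\Phi(\bar z,y)+4\epsilon k\le\Phi^*+4\epsilon k.$$
Thus $|F(w)-\nu(w)|\le8\epsilon k$.

*Complexity.* Extend Definition 1 to quantities indexed by a vertex or a cell. A vertex-rooted pattern has one root, whose image is fixed. A cell-rooted pattern consists of a row-rooted pattern and a column-rooted pattern, with zero or more edges between the roots. Bare roots represent constants.

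Multiplying two rooted counts glues their patterns at the roots, so complexities add under products. Adding $j$ quantities increases the largest complexity by at most $\log j$. Summing over the image of a root does not increase complexity. In Algorithm 1, every sum over cells carries a factor $w_e$, and every sum over vertices carries a factor $d_v$. The resulting patterns are therefore connected and have at least one edge.

The quantities $w_e$ and $d_v$ have complexity at most $1+\log B$. A polynomial of degree at most $\ell$ that is bounded by 1 on $[0,1]$ has coefficients $e^{O(\ell)}$ [22]. Applying this to $s\mapsto R(2Bs)$ shows that $\rho_e$ has complexity at most $D_0=O(\sqrt B+\log(1/\epsilon))$. The updates are cubic in $(z,y)$, so one round takes complexity $D$ to at most $3D+O(D_0)$. Hence $F$ has complexity $O(3^TD_0)\le A\sqrt B$. ∎

**Proof of Lemma 3.** Put $a=w/B$, and let $X^1,\dots,X^D$ be the tables of sample counts divided by $\lambda$. Then
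$$\mathbb E[X^f_e]=a_e,\qquad\mathbb E[X^f_eX^f_{e'}]=a_ea_{e'}+\mathbb 1\{e=e'\}\,a_e/\lambda.$$
Number the edges of a pattern $\tau$, and let $Y_\tau=\sum_\varphi\prod_fX^f_{\varphi(f)}$. By independence, $\mathbb E[Y_\tau]=\hom(\tau,a)$. Expanding the second moment gives
$$\mathrm{Var}(Y_\tau)=\sum_{\emptyset\ne J\subseteq E(\tau)}\lambda^{-|J|}\hom(\tau_J,a),$$
where $\tau_J$ is the connected multigraph formed by gluing two copies of $\tau$ along $J$, and $\hom$ is defined by the same formula.

All entries and masses of $a$ are at most 1. We can therefore bound $\hom(\tau_J,a)$ by keeping only a spanning tree and summing out leaves until one edge remains. This gives $\hom(\tau_J,a)\le\sum_ea_e\le k$, so $\mathrm{Var}(Y_\tau)\le k(1+1/\lambda)^D$. The estimate is $\sum_\tau c_\tau Y_\tau$, and the claim follows because standard deviation is subadditive. ∎

### A.2 Omitted proofs from Section 2.2

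**Proof of Theorem 5.** It suffices to achieve error $12\epsilon$. We may assume $A\ge10^4\epsilon^{-2}$.

Let $\hat w$ be the counts of a sample of rate $p$, divided by $p$. Restrict $w$ and $\hat w$ to a set $S$ of rows and to any set of columns, obtaining $w'$ and $\hat w'$. A matching uses at most one cell per row, so

$$\mathbb E|\nu(\hat w')-\nu(w')|\le\sum_{i\in S}\mathbb E\Big(\sum_j(\hat w_{ij}-w_{ij})^2\Big)^{1/2}\le\sum_{i\in S}\sqrt{d_i/p}.\tag{3}$$

If $\log k<16A$, we output $\nu(\hat w)/k$ with $p=10^4\epsilon^{-2}$. By (3) and Cauchy–Schwarz, its expected error is at most $\epsilon/100$, and $pk$ is within the claimed budget.

Otherwise, set
$$D=\Big\lfloor\frac{\log k}8\Big\rfloor,\quad B=\Big(\frac DA\Big)^2,\quad J=\Big\lceil\frac1\epsilon\Big\rceil,\quad\theta_j=\frac B2\Big(\frac\epsilon5\Big)^{j-1}\ (j\in[J]),\quad p=\frac{18\log k}{\theta_J}.$$

*Splitting the table.* Draw a sample of rate $p$. Call a vertex *$j$-heavy* if it receives more than $p\theta_j$ points, and *$j$-light* otherwise. By Poisson tail bounds, except with probability $2kJe^{-p\theta_J/6}\le1/k$, every $j$-heavy vertex has mass at least $\theta_j/2$ and every $j$-light vertex has mass at most $2\theta_j$, for all $j$. Condition on a first sample with this property.

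Let $w^{j,\mathrm H}$, $w^{j,\mathrm L}$ and $w^{j,\mathrm X}$ retain the cells with two, zero and one $j$-heavy endpoints, respectively. Then
$$0\le\nu(w)-\nu(w^{j,\mathrm H})-\nu(w^{j,\mathrm L})\le\nu(w^{j,\mathrm X}).$$
A cell of $w^{j,\mathrm X}$ with heavy endpoint $u$ satisfies either $w_e<\epsilon d_u$ or $w_e\in[\epsilon\theta_j/2,\,2\theta_j]$. Cells of the first kind contribute at most $2\epsilon k$ to any matching. The intervals are disjoint for different $j$, so
$$\frac1J\sum_j\nu(w^{j,\mathrm X})\le2\epsilon k+\frac kJ\le3\epsilon k.$$

*Estimating the parts.* Use a fresh sample of rate $p$ to estimate each $\nu(w^{j,\mathrm H})$ directly. Heavy rows have $pd_i\ge9\log k$, so (3) bounds the expected error by $k/\sqrt{9\log k}$.

Each $w^{j,\mathrm L}$ is a $B$-light table. Draw $D$ fresh samples of rate $1/B$ and, for each $j$, restrict them to the cells of $w^{j,\mathrm L}$. Lemma 3 with $\lambda=1$ estimates $F(w^{j,\mathrm L})$ with standard deviation at most $e^{2D}\sqrt k\le k^{3/4}$.

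We add the two estimates, average over $j$, and divide by $k$. By Lemma 2, the error is at most $11\epsilon$ plus a term of expectation at most $(9\log k)^{-1/2}+k^{-1/4}\le\epsilon/100$. This term exceeds $\epsilon$ with probability at most $0.01$.

*Cost.* The expected number of labels is $2pk+Dk/B=\exp(O(\epsilon^{-4}))\,k/\log k$. In both cases, aborting at 100 times the expected number adds at most $0.01$ to the failure probability.

There are $e^{O(D)}=k^{O(1)}$ rooted or unrooted patterns with at most $D$ edges. We can therefore compute the coefficients of $F$ by running Algorithm 1 symbolically and merging isomorphic trees. Each $Y_\tau$ is computed by dynamic programming on $\tau$. ∎

### A.3 Omitted proofs from Section 3.1

**Proof of Lemma 7.** Set $T=K^6$, $r=2\cdot10^6\,T^2$, $U=\{0,1\}^r\times\mathbb Z_4$, $m=|U|$, and $\eta=K^{-2}$.

*The network.* Take layers $0,\dots,T$, each a copy of $U$. Draw an arc from $(\theta,t)$ in one layer to $(\theta',t)$ in the next whenever $\theta$ and $\theta'$ differ in one coordinate. Layer 0 consists of *sources* and layer $T$ of *sinks*.

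Add a set $Z$ of $21m/128$ vertices, and let $O\subset Z$ have size $m/128$. Draw arcs from the sources to $Z$, with degrees at most $2\eta^{-2}$, so that any $\eta m$ sources and any $\eta m$ vertices of $Z$ are joined by an arc. Such arcs exist. In a union of $2\eta^{-2}$ random perfect matchings between two $m$-sets, a fixed pair of subsets of at least this size is unjoined with probability at most $(1-\eta)^{2m/\eta}\le e^{-2m}$. There are at most $4^m$ pairs, and we may restrict one side to $Z$.

*The gadget.* Sources are left vertices, while sinks and vertices of $Z$ are right vertices. Split each internal vertex $v$ into a right vertex $v^{\rm in}$, which receives its incoming arcs, and a left vertex $v^{\rm out}$, which receives its outgoing arcs. Join the two by an edge. Give each source $u$ a private right neighbor $u'$. The inputs are the sinks and the vertices $u'$, so $|I|=2m$. The size and degree bounds follow.

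Call a sink *active* if it is kept, and a source $u$ *active* if $u'$ is deleted. Let $a$ be the number of active sources. For $Z'\subseteq Z$, let $f(Z')$ be the maximum number of vertex-disjoint paths from active sources to active sinks or to $Z'$. Put $f=f(\emptyset)$.

Some maximum matching contains all surviving pendant edges $uu'$. After removing their endpoints, the augmenting paths of the matching $\{v^{\rm in}v^{\rm out}\}$ are exactly the network paths just described. The same holds with $O$ removed. Hence $\mu(x)=f(Z)-f(Z\setminus O)$. Moreover,

$$\min\{a,f+|Z'|\}-\eta m\le f(Z')\le\min\{a,f+|Z'|\}.\tag{4}$$

The upper bound is immediate. For the lower bound, take $f$ paths to the sinks, and add a maximal matching between the unused active sources and $Z'$. The two leftover sets are unjoined, so one of them has fewer than $\eta m$ elements.

*The slopes.* Let $\alpha_0$ be the distribution on $\{\pm1/(4T)\}$ with mean $1/(16\pi T)$. Let $\alpha_1$ put mass $1/(16\pi^2)$ on $\pi/T$ and the rest on 0. Their first two moments agree. Writing $\hat\alpha(j)=\int e^{-ij\xi}\,d\alpha(\xi)$, Taylor's theorem gives $|\hat\alpha_1(j)-\hat\alpha_0(j)|\le(K/T)^3$ for $|j|\le K$. The real function
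$$g(\xi)=\sum_{0<|j|\le K}\big(\hat\alpha_1(j)-\hat\alpha_0(j)\big)e^{ij\xi}$$
therefore satisfies $|g|\le\gamma:=2K^4/T^3$. With $\upsilon$ the uniform distribution on the circle, define
$$\beta_0=\frac{\alpha_0+(\gamma+g)\upsilon}{1+\gamma},\qquad\beta_1=\frac{\alpha_1+\gamma\upsilon}{1+\gamma}.$$
These are probability distributions, and $\hat\beta_0(j)=\hat\beta_1(j)$ for all $|j|\le K$.

*The distributions.* To sample from $\pi_b$, draw $\xi_1,\dots,\xi_r$ independently from $\beta_b$. Give $(\theta,t)$ the phase $\phi=t\pi/2+\langle\theta,\xi\rangle$. Independently activate each source with probability $(1+\cos\phi)/2$ and each sink with probability $(1-\cos\phi)/2$.

Given $\xi$, the probability of any assignment to at most $K$ inputs is a trigonometric polynomial of degree at most $K$ in each $\xi_i$. Thus $\pi_0$ and $\pi_1$ are $K$-wise indistinguishable.

For any fixed $\theta$ and $\xi$, the averages of $\cos\phi$ and $\cos^2\phi$ over $t$ are 0 and $1/2$. Below, we apply Hoeffding's inequality conditionally on $\xi$, and each application fails with probability $e^{-\Omega(m)}$. In both cases it gives $0.49m\le a\le0.51m$.

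*Case $b=1$.* Let $S=\{i:\xi_i=\pi/T\}$. Except with probability $e^{-\Omega(r)}$, we have $|S|\ge r/200=10^4T^2$. The cube $\{0,1\}^S$ can be partitioned into $\binom{|S|}{\lfloor|S|/2\rfloor}\le2^{|S|}/\sqrt{|S|}$ chains, each step of which changes a single 0 to a 1 [23].

Move each source one step up its chain per layer, keeping the other coordinates fixed. This is possible for all but a fraction $T/\sqrt{|S|}\le0.01$ of the values of $\theta$, and the resulting paths are vertex-disjoint. Each path adds $\pi$ to the phase. Both of its ends are therefore active with probability $(1+\cos\phi)^2/4$, which averages to $3/8$ over $t$. By Hoeffding's inequality, $f\ge0.36m$. Hence $f+|Z\setminus O|\ge a$, and (4) gives $\mu(x)\le\eta m$.

*Case $b=0$.* Except with probability $r\gamma=O(K^{-2})$, every $|\xi_i|$ equals $1/(4T)$. The phase then changes by at most $1/4$ along any source–sink path. Assign weight $(1-\cos\phi)/2+1/8$ to each active source, and weight $(1+\cos\phi)/2$ to each active sink. The ends of every path between active terminals have total weight at least 1, so $f$ is at most the sum of all weights.

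This sum has expectation $(1/8+1/16+1/8)m=5m/16$. By Hoeffding's inequality, $f\le0.32m$. Hence $f+|Z|\le a$, and (4) gives $\mu(x)\ge|O|-\eta m$.

In both cases, $\mathbb E_{\pi_b}[\delta_b]\le128\eta+O(K^{-2})\le1/K$. ∎

**Proof of Theorem 8.** Suppose a graph $P$ meets a gadget $\Gamma_x$ exactly in its outputs $O$. Then
$$\nu(\Gamma_x-O)+\nu(P)\le\nu(\Gamma_x\cup P)\le\nu(\Gamma_x)+\nu(P),$$
$$\nu(\Gamma_x)+\nu(P-O)\le\nu(\Gamma_x\cup P)\le\nu(\Gamma_x-O)+|O|+\nu(P-O).$$
Writing $P^1=P$ and $P^0=P-O$, we get for $b=0,1$

$$|\nu(\Gamma_x\cup P)-\nu(\Gamma_x)-\nu(P^b)|\le|O|\,\delta_b(x).\tag{5}$$

*Composition.* Now let $\Gamma^1=\Gamma$ be the gadget of Lemma 7, with inputs $I$, outputs $O$ and distributions $\pi_b^1=\pi_b$. Suppose $\Gamma^h$ has $W$ outputs. To form $\Gamma^{h+1}$, take $|I|$ copies of $\Gamma^h$ and $W$ copies of $\Gamma$. Identify output $j$ of the $i$th copy of $\Gamma^h$ with input $i$ of the $j$th copy of $\Gamma$. The new inputs are those of the copies of $\Gamma^h$, and the new outputs are those of the copies of $\Gamma$. To sample from $\pi_b^{h+1}$, draw $y\sim\pi_b$, and then draw the blocks $x^i\sim\pi^h_{y_i}$ independently.

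By induction, $\Gamma^h$ has $|I|^h$ inputs and $256^{-h}|I|^h$ outputs. Its maximum degree is at most twice that of $\Gamma$. Its number of vertices per input is at most $\sum_{j\ge0}256^{-j}\,|V(\Gamma)|/|I|$.

*Indistinguishability.* We claim that $\pi_0^h$ and $\pi_1^h$ agree on every set of fewer than $(K+1)^h$ coordinates. For $h=1$, this is Lemma 7. A set of fewer than $(K+1)^{h+1}$ coordinates meets at most $K$ blocks in $(K+1)^h$ or more coordinates. By induction, its marginal in any other block $i$ does not depend on $y_i$. Its law thus depends on at most $K$ coordinates of $y$, which proves the claim.

*The gap.* Apply (5) to the copies of $\Gamma^h$ one at a time, with $b=y_i$. This gives
$$\Big|\nu(\Gamma^{h+1}_x)-\sum_i\nu(\Gamma^h_{x^i})-W\nu(\Gamma_y)\Big|\le W\sum_i\delta_{y_i}(x^i).$$
The same bound holds after removing the outputs of $\Gamma^{h+1}$ and of $\Gamma$. Subtract the two estimates and divide by $W|O|$. The quantity $e_h=\max_b\mathbb E_{\pi_b^h}[\delta_b]$ then satisfies $e_{h+1}\le1/K+512e_h$, so $e_h\le513^{h-1}/K$.

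Take $h=\lfloor(\log_2K)/10\rfloor$, $N=|I|^h$ and $\Pi_b=\pi_b^h$. Then $e_h\le1/4$, and there are at least $N/K$ outputs. Hence $\mathbb E_{\Pi_0}[\mu]-\mathbb E_{\Pi_1}[\mu]\ge N/(2K)$. Since $\mu$ is a difference of two matching numbers, one of them has a gap of at least $N/(4K)$. Accordingly, let $H$ be $\Gamma^h$ with or without its outputs. ∎

### A.4 Omitted proofs from Section 3.2

**Lemma 10.** *For integers $M\ge2$ and $\ell\ge1$, there are nonnegative random variables $\lambda^{(0)},\lambda^{(1)}$ with means $O(1)$ such that $\lambda^{(0)}\ge1$ and $\Pr[\lambda^{(1)}\ne0]=O(1/M)$. For $p=1/(22M\ell)$, the mixtures $\mathrm{Poi}(p\lambda^{(0)})$ and $\mathrm{Poi}(p\lambda^{(1)})$ are within total variation distance $2^{-\ell}$.*

*Proof.* Let $S=\{1,M\}\cup\{2Mj^2:j\in[\ell]\}$, and put $c_x=\prod_{y\in S\setminus\{x\}}(1-x/y)^{-1}$ for $x\in S$. By Lagrange interpolation, $q(0)=\sum_xc_xq(x)$ for every polynomial $q$ of degree at most $\ell+1$. We have $c_1>0$, $|c_M|=O(1/M)$, and
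$$|c_{2Mj^2}|=\frac1{(2Mj^2-1)(2j^2-1)}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac2{Mj^4}.$$
Since $\sum_xc_x=1$, it follows that $c_1=1+O(1/M)$ and $\sum_xx|c_x|=O(1)$.

Consider the signed measure with mass 1 at 0 and mass $-c_x$ at each $x\in S$. Its positive and negative parts have the same mass, which lies between 1 and $1+O(1/M)$. Normalize them to obtain the laws of $\lambda^{(1)}$ and $\lambda^{(0)}$, respectively. These variables have the first stated properties, and their first $\ell$ moments agree.

The probability generating functions of the two mixtures differ by
$$\sum_{i>\ell}\frac{p^i(z-1)^i}{i!}\,\mathbb E\big[(\lambda^{(0)})^i-(\lambda^{(1)})^i\big].$$
Both variables are at most $2M\ell^2$. The absolute values of the coefficients of this series therefore sum to at most $\sum_{i>\ell}(4pM\ell^2)^i/i!\le\sum_{i>\ell}(4e/22)^i\le2^{-\ell}$. ∎

**Proof of Theorem 9.** Apply Theorem 8 with $K=\lfloor\epsilon^{-c_0}\rfloor$. We choose the constant $c_0>0$ small enough that every quantity $K^{O(1)}$ below is at most $1/(2\epsilon)$. Let $\Delta$ be the maximum degree of $H$, and set
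$$M=K^2,\qquad s=\Big\lfloor\frac k{M|V(H)|}\Big\rfloor,\qquad\ell=\Big\lceil\log_2N+\frac{\log_2(2k)}L\Big\rceil,\qquad p=\frac1{22M\ell}.$$
Since $k\ge e^{1/\epsilon}$, we have $|V(H)|\le\sqrt k$. For small $\epsilon_0$, it follows that $s\ge\Delta K^4$, that $k/K^{O(1)}\le sN\le k/M$, and that $psN\ge400$.

*The instance.* Fix a hidden bit $b$. Take $s$ disjoint copies of $H$, and draw an independent $x\sim\Pi_b$ for each. For each input vertex $v$, draw $\lambda_v$ independently with the law of $\lambda^{(x_v)}$ from Lemma 10.

The classes are the right vertices of the copies, one extra class $*$, and enough empty classes to make $k$. Put $\lambda_*=sN$ and $\Lambda=\lambda_*+\sum_v\lambda_v$. There are $k$ clusters of $\Delta$ points each.

- Each left vertex is a cluster. It has one point in the class of each of its neighbors, and its other points are in class $*$.
- Each of the remaining clusters, of which there are at least $k/2$, has one designated *probe* point. Its other points are in class $*$. Each probe independently receives class $v$ with probability $\lambda_v/\Lambda$, where $v$ ranges over the inputs and $*$.

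Only the labels of the probes are random.

*The accuracy reveals $b$.* The column $*$ contributes between 0 and $\Delta$ to $k\Delta\cdot\mathrm{acc}$. Without it, the table of counts is an unweighted graph. This graph consists of the $s$ copies of $H$, with pendant edges at the inputs *hit* by a probe. If the hit inputs were exactly those with $x_v=0$, its matching number would be
$$Y=\sum_{\text{copies}}\big(|\{v:x_v=0\}|+\nu(H_x)\big).$$
Let $a_b$ be the mean of $Y$ under bit $b$. The distributions $\Pi_0,\Pi_1$ have equal one-coordinate marginals, so Theorem 8 gives $|a_0-a_1|\ge sN/(4K)$.

Changing whether one input is hit changes the matching number by at most 1. In particular, each summand of $Y$ ranges over an interval of length at most $N$, and $\mathrm{Var}(Y)\le sN^2$.

An input with $x_v=1$ is hit with probability $O(1/M)$. Given the values $\lambda_v$, an input with $x_v=0$ is missed with probability at most $e^{-k/(2\Lambda)}\le2\Lambda/k$. This bound has expectation $O(sN/k)=O(1/M)$. Therefore
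$$\mathbb E\,|k\Delta\cdot\mathrm{acc}-a_b|\le\Delta+O(sN/M)+N\sqrt s=O(sN/K^2).$$
By Markov's inequality, this deviation is at most $sN/(20K)$ with probability at least $0.99$. Our choice of $c_0$ also ensures $\epsilon k\Delta\le sN/(20K)$. An algorithm achieving Goal 1 therefore identifies $b$ with probability at least $0.89$, for either value of $b$.

*Few labels do not reveal $b$.* Suppose the algorithm makes at most $psN/2$ queries. Given the values $\lambda_v$, the distinct probes it queries have independent labels with law $\lambda_v/\Lambda$, however it chooses them. We can simulate these answers from independent counts $X_v\sim\mathrm{Poi}(p\lambda_v)$, by listing each class $v$ exactly $X_v$ times in random order. By Chebyshev's inequality, $X_*\ge psN/2$ with probability at least $0.99$, and then the list is long enough. The counts thus identify $b$ with probability at least $0.88$. Their laws under $b=0$ and $b=1$ must be at total variation distance at least $0.76$.

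On the other hand, by Lemma 10, the law of $X_v$ given $x_v$ can be written as $(1-2^{-\ell})P+2^{-\ell}P_{x_v}$ for fixed distributions $P,P_0,P_1$. We may therefore generate the counts by *consulting* each bit $x_v$ independently with probability $2^{-\ell}$, and otherwise drawing from $P$. Condition on the set of consulted bits. If it contains at most $L$ bits from every copy, the counts have the same law for both values of $b$. The total variation distance is thus at most
$$s\binom N{L+1}2^{-\ell(L+1)}\le k\,(N2^{-\ell})^L\le\frac12,$$
a contradiction.

We conclude that
$$Q(k,\epsilon)>\frac{psN}2\ge\frac k{K^{O(1)}\,\ell}\ge\epsilon k\,\min\Big\{1,\frac L{\log k}\Big\}.$$
Since $L=\exp(\Omega(\log^2(1/\epsilon)))$, we have $\epsilon L\ge e^{c\log^2(1/\epsilon)}$ for suitable $c$ and $\epsilon_0$. ∎
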